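\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SBM}{\mathrm{SBM}}
\newcommand{\XOR}{\mathrm{XOR}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{The price of robustness in stochastic block models}
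\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mohanty, Raghavendra \& Wu showed that in sparse block models with equal expected degrees, above the Kesten--Stigum threshold, an efficient algorithm keeps \emph{some} constant correlation with the communities after a small linear number of edge corruptions. We ask whether it can keep the accuracy that efficient algorithms reach on the uncorrupted graph, as is now known for two symmetric communities. If noisy random 3XOR is hard, then in general it cannot.

For every $\eta>0$ we construct a block model far above the threshold, with constantly many equally likely communities, equal expected degrees, and some connection probabilities equal to zero. It has three properties.
\begin{enumerate}
\item After $q\le\delta n$ adversarial edge corruptions, a $1-\eta$ fraction of the vertices can be labeled correctly in time $2^{O(q)}\poly(n)$. Here $\delta>0$ is a constant.
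\item Suppose that 3XOR with linearly many equations is hard at every constant noise rate. Then an arbitrarily small linear number of \emph{random} extra edges limits every polynomial-time algorithm to accuracy $\eta$. If 3XOR stays hard with $\omega(\log n)$ errors, then $\omega(\log n)$ random edges suffice, which matches the first item.
\item Unconditionally, on the uncorrupted graph, belief propagation run for any constant number of rounds from a small fraction of revealed labels has accuracy at most $\eta$. It is therefore not optimal among polynomial-time algorithms.
\end{enumerate}
\end{abstract}

\section{Introduction}

Algorithms for the sparse stochastic block model have repeatedly been made robust to adversarial edge corruptions without loss of performance. This paper gives a block model in which, under a standard hardness assumption, almost all of the performance must be lost.

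\begin{definition}
Let $\pi$ be a distribution on $[k]$, and let $M$ be a symmetric nonnegative $k\times k$ matrix with $M\pi=\one$. In $\SBM_n(M,\pi,d)$, the vertices $v\in[n]$ receive independent \emph{communities} $x_v\sim\pi$, and each pair $uv$ is independently an edge with probability $\frac dnM(x_u,x_v)$. The \emph{accuracy} of $\wh x\in[k]^n$ is the maximum of $\frac1n|\{v:\wh x_v=\sigma(x_v)\}|$ over permutations $\sigma$ of $[k]$.
\end{definition}

The parameters $M,\pi,d$ are constants known to the algorithm. The model is above the \emph{Kesten--Stigum (KS) threshold} if $d\lambda_2^2>1$, where $\lambda_2$ is the second largest eigenvalue in modulus of $M\,\mathrm{diag}(\pi)$. A \emph{corruption} inserts or deletes one edge.

\head{Robust weak recovery.}
Banks, Mohanty \& Raghavendra \cite{BMR21} showed that detection above the KS threshold survives $\Omega(n)$ corruptions. Ding, d'Orsi, Nasser \& Steurer \cite{DdNS22} did the same for weak recovery with two communities. Mohanty, Raghavendra \& Wu \cite{MRW24} extended robust weak recovery to arbitrary $(M,\pi,d)$ above the threshold. Their guarantee is a positive constant correlation, with no claim that the constant is the best possible.

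\head{Robust optimal recovery.}
The natural strengthening of \cite{MRW24} is that whatever accuracy can be reached in polynomial time on the clean graph can be reached, up to any $\varepsilon>0$, against $\delta(\varepsilon)n$ corruptions. Hopkins, Hua, Mohanty, Rajaraman \& Steurer \cite{HHMRS26} recently proved this for two symmetric communities. We show that it fails in the generality of \cite{MRW24}, and by the largest possible margin.

\begin{theorem}[Informal; see Theorems \ref{thm:alg} and \ref{thm:hard}]\label{thm:informal}
For every $\eta>0$ there is a block model with uniform $\pi$ and $d\lambda_2^2\ge1/\eta$, and a constant $\delta>0$, such that the following hold.
\begin{enumerate}
\item Accuracy $1-\eta$ is achievable against $q\le\delta n$ adversarial corruptions in time $2^{O(q)}\poly(n)$.
\item Assume that random 3XOR with linearly many equations is hard at every constant noise rate. Then for every constant $\delta'>0$, after $\delta'n$ random edges are inserted, no polynomial-time algorithm has accuracy above $\eta$.
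\end{enumerate}
\end{theorem}

By the first item, the clean problem is easy and the corrupted graph still determines almost all labels. The loss in the second item is thus purely computational, and it occurs only because of the corruptions. Our reduction preserves the noise rate up to a constant. If 3XOR is hard whenever it has $\omega(\log n)$ errors, then the number of corruptions that efficient high-accuracy algorithms tolerate on this model is exactly of order $\log n$.

Both items hold for one matrix $M$ and a whole range of degrees $d\in[\eta d_0,d_0]$. This bears on the question that motivates \cite{MRW24}, namely whether corruptions move the computational threshold. For weak recovery above the KS threshold they do no harm. For any fixed target accuracy in $(0,1)$, under the 3XOR assumption, they can move the threshold by an arbitrarily large factor.

\head{Belief propagation.}
The algorithm behind the first item also gives an unconditional separation.

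\begin{theorem}[Informal; see Theorem \ref{thm:bp}]
On the uncorrupted graph of Theorem \ref{thm:informal}, belief propagation run for any constant number of rounds, with a sufficiently small constant fraction of the labels revealed, has accuracy at most $\eta$. Polynomials of degree $cn$ in the adjacency matrix, for a constant $c>0$, also fail to see the part of the labels that belief propagation misses.
\end{theorem}

\begin{remark}[Scope]
The model is built for the purpose. Its number of communities is a very large function of $\eta$, and the algorithm relies on zero entries of $M$. We do not know whether such a separation exists when all entries of $M$ are positive, or for symmetric models. The lower bound is for a weak adversary, so it also applies to adversarial edge or node corruptions.
\end{remark}

\subsection{Related work}

\head{Limits on robustness.}
Moitra, Perry \& Wein \cite{MPW16} proved that an unbounded number of monotone changes moves the \emph{information-theoretic} threshold for two communities. In our example the information survives and efficient access to it does not. Separations of this kind were found for robust classification by Bubeck, Lee, Price \& Razenshteyn \cite{BLPR19}, and by Degwekar, Nakkiran \& Vaikuntanathan \cite{DNV19}, who use noisy linear equations.

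\head{Hardness for block models.}
Evidence for hardness in the sparse model has come mainly from low-degree polynomials \cite{SW25,DHSS25}, and concerns clean graphs below the KS threshold. Brennan \& Bresler \cite{BB20} give reductions to dense block models. Our assumption goes back to Feige \cite{Fei02} and Alekhnovich \cite{Ale03}. Its low-noise forms are used in cryptography under the name sparse LPN \cite{ADINZ17,DIJL23}.

\head{Algebra versus message passing.}
It is well known that Gaussian elimination solves noiseless XOR systems on which local and low-degree methods fail. Mossel \cite{Mos01} built broadcast processes on trees from linear codes, and Koehler \& Mossel \cite{KM22} showed that on such trees reconstruction can be efficient although low-degree polynomials fail. These are the closest antecedents of our construction. On a tree, however, the leaf labels are observed. We are given only an unlabeled undirected graph.

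The expectation that belief propagation is the best efficient algorithm for block models originates with Decelle, Krzakala, Moore \& Zdeborov\'a \cite{DKMZ11}. Abbe \& Sandon \cite{AS16} conjecture this, under some conditions, for a particular initialization. We do not analyze their initialization. We use the formulation with a few revealed labels, as in \cite{KMS16}.

\subsection{Organization}
Section \ref{sec:overview} outlines the proofs and Section \ref{sec:prelim} collects preliminaries. Section \ref{sec:model} defines the model and states the results formally. The algorithm is in Section \ref{sec:alg}, the reduction is in Section \ref{sec:hard}, and the unconditional lower bounds are in Section \ref{sec:bp}.

\section{Technical overview}\label{sec:overview}

Each community consists of a \emph{type}, which is easy to recover, and a \emph{hidden part}, which is protected by linear equations.

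\head{Writing equations with edges.}
In a block model the neighbors of a vertex are independent given its community, so we cannot ask three of them to satisfy a parity constraint. Instead we use \emph{points}, which carry a position $a\in\F^m$ and a hidden bit $b$, and \emph{checks}, which carry a hidden affine function $f:\F^m\to\F$. A point and a check can be adjacent only if $f(a)=b$. If an even number of neighbors of a check happen to have positions summing to zero, then their bits sum to zero. We call such a set a \emph{word}.

We tune the densities so that words of size $22$ are plentiful, while words of size $2$ and checks with several words are rare. The long words determine almost all bits, up to symmetries of the model. Checks then far outnumber points, and most of their functions are not recoverable. We fix this by letting each check vertex play many independent roles, so that almost all vertices are points.

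\head{Recovering types without error.}
Gaussian elimination fails if even a few positions are wrong. We therefore add many edges that depend only on the types. A semidefinite program finds almost all types. The zero pattern of $M$ then lets a peeling procedure find a large set on which \emph{every} type is right. To handle $q$ corruptions, we delete a random set of vertices and retry until it covers them.

\head{Simulating the graph from 3XOR.}
Random extra edges make the equations noisy. A reduction has to produce the whole graph from a 3XOR instance, including the short words and the checks with several words, which 3XOR does not supply. It chooses the bits of the points involved by itself. This shortens other words, and so sets off a cascade. We show that the cascade stops early, and that the remaining equations are uniformly random and can be assembled from the instance. If the instance is pure noise, only the few equations caught in the cascade carry information. These are too few to say anything about two given points.

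\section{Preliminaries}\label{sec:prelim}

``With high probability'' (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$. Algorithms may be randomized. We take $d$ rational, and ignore the exponentially small errors from sampling and convex programming in finite precision. The \emph{bias} of a random bit $e$ is $\E(-1)^e$.

\head{Noisy 3XOR.}
An instance on $n$ variables consists of $\Delta n$ independent equations $(u,v,w,y)$, where $(u,v,w)$ is a uniform triple of distinct indices. In the \emph{planted} case, $y=s_u+s_v+s_w+e$, for one uniform $s\in\F^n$ and independent errors $e\sim\mathrm{Ber}(\rho)$. In the \emph{null} case, $y$ is uniform.

\begin{definition}
Let $\rho:\mathbb N\to(0,1/4]$ be computable in polynomial time. The assumption $\XOR(\rho)$ says that for every constant $\Delta$, every polynomial-time algorithm distinguishes the planted case with noise rate $\rho(n)$ from the null case with advantage $o(1)$.
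\end{definition}

The attacks known to us take time exponential in $\rho n$; see \cite{ADINZ17}.

\head{Grothendieck's inequality.}
If $Z\succeq0$ has diagonal entries at most $1$, then $|\langle B,Z\rangle|\le2\|B\|_{\infty\to1}$ for every real matrix $B$. Here $\|B\|_{\infty\to1}=\max_{y,z\in\{\pm1\}^n}y^\top Bz$.

\head{Words.}
Let $B$ be a finite set whose elements have positions $a_v\in\F^m$. A \emph{word} of $B$ is a nonempty subset $W$ of even size with $\sum_{v\in W}a_v=0$. For a vector of bits $y$ we write $y(W)=\sum_{v\in W}y_v$.

\begin{fact}\label{fact:words}
\begin{enumerate}
\item If $f$ is a uniform affine function, then $(f(a_v))_{v\in B}$ is uniform among the vectors $y$ with $y(W)=0$ for all words $W$.
\item If $B$ has exactly one word and it has size more than $2$, then all positions in $B$ are distinct.
\item Let $|B|\sim\Poi(\lambda)$, with independent uniform positions. For even $t>0$, the expected number of words of size $t$ is $2^{-m}\lambda^t/t!$. The number $\Pi$ of ordered pairs of distinct words satisfies $\E[(1+|B|)\Pi]\le2^{-2m}e^{7\lambda}$.
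\end{enumerate}
\end{fact}
\begin{proof}
The words and the empty set form the annihilator of the space of affine evaluations, which gives (1). A repeated position gives a word of size $2$, which gives (2). For (3), one nonempty set has position sum zero with probability $2^{-m}$, and two distinct nonempty sets both do with probability $2^{-2m}$. Finally $\E[(1+|B|)4^{|B|}]\le\E8^{|B|}=e^{7\lambda}$.
\end{proof}

\section{The block model}\label{sec:model}

Fix $\eta\in(0,1/2)$. Choose an integer $r\ge2$ with $2^{-r}\le\eta/4$, and let $\epsilon=\eta/(100r)$. Let $\mu$ be a power of two that is sufficiently large in terms of $\eta$, and set
\[
m=16\mu,\qquad\gamma=\mu^{-20},\qquad R=\lceil4(r\gamma2^m+4)/\eta\rceil,\qquad T=2^{(m+1)R-2m-r}/\gamma .
\]

\head{Communities.}
There are three kinds of communities, and $\pi$ is uniform over all $k$ of them.
\begin{itemize}
\item A \emph{point} community has type $(i,a,g)\in[R]\times\F^m\times[T]$ and hidden part $b\in\F^r$. We call $i$ its \emph{row} and $a$ its \emph{position}. The tag $g$ serves only to make $\pi$ uniform.
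\item A \emph{check} community has type $j\in[r]$, its \emph{column}. Its hidden part is a tuple $(f_1,\dots,f_R)$ of affine functions $\F^m\to\F$.
\item There are four \emph{anchor} communities, each a type by itself.
\end{itemize}
Let $\cT$ be the set of types, $\pi_s$ the total mass of type $s$, and $\tau_v$ the type of vertex $v$. A row has mass $\omega=T2^{m+r}/k\le1/R$, and a column has mass $2^{(m+1)R}/k=\gamma2^m\omega$. So the communities that are not points have total mass at most $(r\gamma2^m+4)\omega\le\eta/4$. We put $N=\omega n$.

\head{Edges that reveal types.}
Define a symmetric matrix $P$ on $\cT$. Its off-diagonal entries are nonzero exactly between point types and the first two anchors, and between check types and the last two anchors. These entries are rationals in $(0,1/(2|\cT|))$. The diagonal is determined by $\sum_tP(s,t)\pi_t=1$. Then $P(s,s)\ge1/2$, so $P$ is diagonally dominant and $P\succeq0$.

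Every type has at least two nonzero off-diagonal entries. Hence the diagonal entries are pairwise distinct affine functions of the off-diagonal ones. We choose the latter generically, so that \emph{the diagonal entries of $P$ are distinct}. In particular its rows are distinct.

\head{Edges that carry equations.}
For a point community $x=(i,a,g;b)$ and a check community $y=(j;f_1,\dots,f_R)$, let
\[
\chi(x,y)=(-1)^{b_j+f_i(a)},\qquad L(x,y)=L(y,x)=\frac{\mu}{4\omega}\,(1+\chi(x,y)).
\]
Let $L=0$ on all other pairs. The sign $\chi$ averages to zero over the hidden part of either argument. So $\frac1k\sum_yL(x,y)$ depends only on the type $s$ of $x$, and we denote it by $\bar L(s)$. For communities $x,y$ of types $s,t$, define
\[
M(x,y)=P(s,t)+\frac1{d_0}\Big(L(x,y)-\one[s=t]\,\frac{\bar L(s)}{\pi_s}\Big),
\]
where the integer $d_0$ is chosen last and is sufficiently large. Then $M\ge0$, $M\pi=\one$, and $M=P+O(1/d_0)$ entrywise. The chain $M\,\mathrm{diag}(\pi)$ is irreducible and aperiodic. The chain given by $P$ has two closed classes, so $|\lambda_2|\to1$ as $d_0\to\infty$. In particular $d\lambda_2^2\ge1/\eta$ for all $d\ge\eta d_0$.

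\begin{fact}\label{fact:sep}
For types $s\ne s'$ there is a type $t$ with $P(s',t)>0$ such that vertices of types $s$ and $t$ are never adjacent.
\end{fact}
\begin{proof}
Join two distinct types if they can be adjacent. This graph is bipartite, with the point types and the last two anchors on one side. If $s$ and $s'$ are not joined, take $t=s'$. Otherwise take $t\notin\{s,s'\}$ with $P(s',t)>0$. It lies on the same side as $s$.
\end{proof}

\head{Cells.}
The \emph{cell} $(i,j)$ consists of the set $\cV$ of point vertices in row $i$, the set $\cC$ of check vertices in column $j$, and the pairs between them. Within a cell, $b_v$ denotes the $j$th bit of $v$, $f_c$ denotes the $i$th function of $c$, and $\partial c\subseteq\cV$ is the neighborhood of $c$. A word of $c$ is a word of $\partial c$. Different cells use disjoint hidden variables. Given the communities, a pair $vc$ of the cell is an edge with probability
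\begin{equation}\label{eq:cell}
\frac\nu N\big(1+(-1)^{b_v+f_c(a_v)}\big),\qquad\text{where }\nu=\frac{d}{d_0}\cdot\frac\mu4 .
\end{equation}
W.h.p.\ $|\cC|=(1+o(1))\gamma2^mN$, and each pair $(a,b)\in\F^{m+1}$ is carried by $(1+o(1))2^{-m-1}N$ points of $\cV$.

\subsection{Statement of results}

Throughout, $d\in[\eta d_0,d_0]$ and $G\sim\SBM_n(M,\pi,d)$ for the model above.

\begin{theorem}\label{thm:alg}
There are $\delta>0$ and an algorithm that, given $q\le\delta n$ and a graph $\wt G$, runs in time $2^{O(q)}\poly(n)$ and has the following guarantee. W.h.p.\ over $G$, for every $\wt G$ obtained from $G$ by at most $q$ corruptions, its output has accuracy at least $1-\eta$ w.h.p.\ over its own randomness.
\end{theorem}

\begin{theorem}\label{thm:hard}
There is an integer constant $C$ such that the following holds. Assume $\XOR(\rho)$, and let $q=q(n)$ be computable in polynomial time with $Cn\rho(Cn)\le q\le n$ for large $n$. Obtain $\wt G$ by inserting each non-edge of $G$ independently with probability $q/n^2$. Then every polynomial-time algorithm, given $\wt G$ and even all the types, has accuracy at most $\eta$ w.h.p.
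\end{theorem}

If $q\to\infty$, then w.h.p.\ at most $q$ edges are inserted. Choosing $\rho$ to match $q$ gives the following.

\begin{corollary}\label{cor:main}
Accuracy $1-\eta$ is achievable in polynomial time against $O(\log n)$ corruptions. Accuracy above $\eta$ is not achievable in polynomial time against
\begin{enumerate}
\item $\delta'n$ corruptions for any constant $\delta'>0$, if $\XOR(\rho)$ holds for all constants $\rho$;
\item $n^c$ corruptions for any constant $c>0$, if $\XOR(\rho)$ holds for all $\rho(n)=\min\{n^{-c'},1/4\}$ with $c'<1$;
\item $q(n)$ corruptions for any polynomial-time computable $q=\omega(\log n)$, if $\XOR(\rho)$ holds for all $\rho=\omega(\log n/n)$.
\end{enumerate}
\end{corollary}

\begin{theorem}\label{thm:bp}
There are constants $\varepsilon_0,c>0$ such that the following hold unconditionally.
\begin{enumerate}
\item Reveal all types, and reveal each vertex's community independently with probability $\varepsilon\le\varepsilon_0$. For every fixed $\ell$, any estimator $\wh x_v$ that depends only on the radius-$\ell$ neighborhood of $v$ and on what is revealed there has $\Pr[\wh x_v=x_v]\le\eta$ for large $n$.
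\item Let $u_1\ne u_2$ be vertices. Let $\xi\in[-1,1]$ be a function of $(x_{u_1},x_{u_2})$ that vanishes unless both are points, and that has mean zero given the types. Then
\[
|\E[\xi\,p(G)]|\le O(n^{-1/2})\,\E[p(G)^2]^{1/2}
\]
for every polynomial $p$ of degree at most $cn$ in the adjacency matrix. Its coefficients may depend on the types.
\end{enumerate}
\end{theorem}

\section{Recovery algorithm}\label{sec:alg}

In this section, implicit constants do not depend on $d_0$. Let $\bar p=1+\max P$, which bounds the entries of $M$, and let $w$ be the smallest nonzero value of $P(s,t)\pi_t$. For $\tau'\in\cT^n$, let $P_{\tau'}$ be the $n\times n$ matrix with entries $P(\tau'_u,\tau'_v)$. Let $\wt A$ be the adjacency matrix of $\wt G$. The constant $\zeta\le\min\{\omega,\eta\}/100$ is small enough for Lemmas \ref{lem:core} and \ref{lem:rigid}, and is fixed before $d_0$. We set $\delta=\zeta/100$.

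\begin{algorithm}\label{alg}
The input is $\wt G$ and $q$.

\head{Phase 1: Approximate types.}
Compute the Frobenius projection $\wh Z$ of $\frac nd\wt A$ onto the set $\{Z\succeq0:Z_{uu}\le\bar p\text{ for all }u\}$. For each tuple of vertices $(z_t)_{t\in\cT}$, form an assignment $\tau'$ by giving each $u$ a type $s$ that minimizes $\max_t|\wh Z_{u,z_t}-P(s,t)|$. Among these assignments, let $\wh\tau$ minimize $\|\wh Z-P_{\wh\tau}\|_F$.

\medskip
Repeat Phases 2 and 3 up to $n(100/\zeta)^{2q}$ times.

\head{Phase 2: Peeling.}
Put each vertex in a set $F$ independently with probability $\zeta/100$. By repeated deletion, find the largest $S\subseteq[n]\setminus F$ with the following property: whenever $v\in S$ and $P(\wh\tau_v,t)>0$, the vertex $v$ has at least $wd/4$ neighbors $u\in S$ with $\wh\tau_u=t$.

\head{Phase 3: Elimination.}
Form the cells of $\wt G[S]$ according to $\wh\tau$, with estimated positions $\wh a_v$. In each cell, independently sample a uniform solution of the homogeneous linear system
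\[
\beta_v=h_c(\wh a_v)\qquad\text{for all edges }vc\text{ of the cell},
\]
whose unknowns are bits $\beta_v$ and affine functions $h_c$. \emph{Accept} if $|S|\ge(1-\zeta)n$ and, in every cell, $\beta$ differs from every affine function of $\wh a_v$ on at least $N/5$ points. On acceptance, give each estimated point in $S$ the type $\wh\tau_v$ and its $r$ bits $\beta_v$. Label the other vertices arbitrarily and stop.
\end{algorithm}

Phase 1 follows the approach of Gu\'edon \& Vershynin \cite{GV16}, and the peeling is that of Alon \& Kahale \cite{AK97}. Guessing a set that covers the errors is information set decoding \cite{Pra62}.

\subsection{Analysis of the algorithm}

Let $Q$ be the set of endpoints of corrupted pairs, so $|Q|\le2q\le\zeta n/50$. We use three lemmas, proved below.

\begin{lemma}\label{lem:types}
W.h.p., for every $\wt G$ with at most $n$ corruptions, $\wh\tau$ has $O(nd^{-1/4})$ errors. For large $d_0$ this is at most $\zeta n/10$.
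\end{lemma}

\begin{lemma}\label{lem:core}
For small $\zeta$ and then large $d_0$, the following holds w.h.p. Whenever $\wh\tau$ has at most $\zeta n/10$ errors, $F\supseteq Q$ and $|F|\le\zeta n/10$, we have $|S|\ge(1-\zeta)n$ and $\wh\tau=\tau$ on $S$.
\end{lemma}

\begin{lemma}\label{lem:rigid}
For small $\zeta$, independent of $d_0$, the following holds w.h.p.\ in every cell of $G$. Suppose that $|S'|\ge(1-2\zeta)n$ and that $\beta_v=h_c(a_v)$ for all edges of the cell inside $S'$, where the $h_c$ are affine. Then there are $e\in\F$ and an affine $\phi$ such that $\beta_v=eb_v+\phi(a_v)$ for all but $\epsilon|\cV|$ points of $\cV\cap S'$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
The running time is clear. Assume the conclusions of the three lemmas. Assume also that in each cell $b$ differs from every affine function of position on at least $0.45N$ points, which holds w.h.p.

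We first show that some round accepts. With probability at least $\frac12(\zeta/100)^{2q}$, a round has $F\supseteq Q$ and $|F|\le\zeta n/10$. In such a round $\wt G[S]=G[S]$, all types on $S$ are right, and $|S|\ge(1-\zeta)n$. So the true hidden variables solve each cell's system, and the sampled $\beta$ has the same law as $\beta+b$. If both were within $N/5$ of affine functions, then $b$ would be within $2N/5+\zeta n<0.45N$ of one. Hence each cell passes with probability at least $1/2$, and the round accepts with probability at least $2^{-Rr}$. W.h.p.\ one of the rounds accepts.

Now consider any accepting round. Remove $Q$ and the errors of $\wh\tau$ from $S$ to get $S'$. This removes at most $\zeta n$ vertices, so Lemma \ref{lem:rigid} applies in each cell. If $e=0$ in some cell, then $\beta$ differs from an affine function on at most $\epsilon|\cV|+\zeta n<N/5$ estimated points, contradicting acceptance. So $e=1$ in each cell $(i,j)$, with some affine function $\phi_{ij}$. The map
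\[
(i,a,g;b)\mapsto\big(i,a,g;(b_j+\phi_{ij}(a))_{j\in[r]}\big)
\]
permutes the point communities. Under this permutation, the fraction of mislabeled vertices is at most $\eta/4+o(1)+2\zeta+r\epsilon<\eta$.
\end{proof}

\subsection{Recovering the types}

\begin{proof}[Proof of Lemma \ref{lem:types}]
Let $A$ be the adjacency matrix of $G$. Bernstein's inequality and a union bound over $4^n$ pairs of sign vectors give $\|A-\E[A\mid x]\|_{\infty\to1}=O(\sqrt d\,n)$ w.h.p. The corruptions add at most $2n$ to this norm. Since $M=P+O(1/d_0)$, the matrix $Y=\frac nd\wt A$ satisfies $\|Y-P_\tau\|_{\infty\to1}=O(n^2/\sqrt d)$.

The matrix $P_\tau$ is feasible, so $\langle Y-\wh Z,P_\tau-\wh Z\rangle\le0$. By Grothendieck's inequality,
\[
\|\wh Z-P_\tau\|_F^2\le\langle Y-P_\tau,\wh Z-P_\tau\rangle\le4\bar p\,\|Y-P_\tau\|_{\infty\to1}=O(n^2/\sqrt d).
\]
Each type $t$ has $\Omega(n)$ vertices, so one of them, $z_t$, indexes a column with squared error $O(n/\sqrt d)$. The rows of $P$ are distinct. Hence for this tuple $\tau'$ has $O(n/\sqrt d)$ errors, and $\|\wh Z-P_{\tau'}\|_F^2=O(n^2/\sqrt d)$. It follows that $\|P_{\wh\tau}-P_\tau\|_F^2=O(n^2/\sqrt d)$.

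If $n_{ss'}$ vertices have $(\tau_v,\wh\tau_v)=(s,s')$, then the last quantity is at least $n_{ss'}^2(P(s,s)-P(s',s'))^2$. The diagonal entries are distinct, so $n_{ss'}=O(nd^{-1/4})$ for $s\ne s'$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:core}]
We need two properties of $G$. First, w.h.p.
\begin{equation}\label{eq:sparse}
\text{every nonempty $B$ with $|B|\le\zeta n$ spans fewer than $wd|B|/8$ edges.}
\end{equation}
Indeed, for $wd\ge16$ and small $\zeta$, the probability of failure at size $z$ is at most
\[
\Big(\frac{en}z\Big)^z\Big(\frac{4e\bar pz}{wn}\Big)^{wdz/8}\le\big(O(z/n)\big)^z,
\]
and these bounds sum to $o(1)$.

Second, call $v$ \emph{deficient} if it has fewer than $wd/2$ neighbors of some type $t$ with $P(\tau_v,t)>0$. The expected number of such neighbors is at least $0.9wd$, so $v$ is deficient with probability $e^{-\Omega(d)}$. Given the communities, the events for two vertices share only one potential edge. By Chebyshev's inequality, for large $d_0$, w.h.p.\ at most $\zeta n/10$ vertices are deficient.

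Since $F\supseteq Q$, the graphs $G$ and $\wt G$ agree outside $F$. Let $B_0$ consist of $F$, the errors of $\wh\tau$ and the deficient vertices, so $2|B_0|\le\zeta n$. Starting from $B=B_0$, repeatedly add a vertex that has at least $wd/4$ neighbors of $G$ in $B$. If $|B_0|\ge1$ vertices were added, then $B$ would violate \eqref{eq:sparse}. So the process stops with $|B|\le\zeta n$. The complement of $B$ has the property required in Phase 2, and hence $|S|\ge(1-\zeta)n$.

Let $B'$ be the set of errors of $\wh\tau$ in $S$. For $v\in B'$, apply Fact \ref{fact:sep} with $s=\tau_v$ and $s'=\wh\tau_v$ to get a type $t$. The vertex $v$ has at least $wd/4$ neighbors in $S$ of estimated type $t$, and none of them has true type $t$. So $G[B']$ has minimum degree at least $wd/4$. By \eqref{eq:sparse}, $B'$ is empty.
\end{proof}

\subsection{Solutions of the linear system}

The next proof uses the Fourier analysis of linearity testing from \cite{BCHKS96}.

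\begin{proof}[Proof of Lemma \ref{lem:rigid}]
Fix a cell. Condition on the types and on the bits $b_v$, and assume that the class sizes are as stated after \eqref{eq:cell}. The pairs $(f_c,\partial c)$ are then independent and identically distributed. Up to total variation $o(1)$, a check has $\Poi(\nu)$ neighbors, their positions are independent, uniform and independent of $f_c$, and their bits are $f_c(a_v)$. Given the pairs $(a_v,b_v)$, the neighbors are uniform within the corresponding classes.

Call a check a \emph{test} if it has exactly one word, and that word has size $22$. The number of words of size $22$ at a check is at most $\one[\text{test}]+\Pi$. Since $2^{-m}e^{7\mu}\le e^{-4\mu}$, Fact \ref{fact:words}(3) shows that the limiting probability of being a test is at least $2^{-m}(\nu^{22}/22!-e^{-4\mu})$. As $\nu\ge\eta\mu/4$ and $\gamma=\mu^{-20}$, the expected number of tests is at least $c_\eta\mu^2N$, where $c_\eta>0$ depends only on $\eta$.

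Condition on being a test, and list the word $W$ in random order. Its positions sum to zero, and any $21$ of them are affinely independent. The affine group acts transitively on such tuples and preserves the limiting law, so the tuple is uniform among them. The bits are uniform subject to having sum zero. Therefore, in the limit, $(a_v,b_v)_{v\in W}$ is within total variation $2^{21-m}$ of a uniform zero-sum $22$-tuple in $\F^{m+1}$.

Fix $\beta\in\F^{\cV}$ that differs from every affine function of $(a_v,b_v)$ on more than $\epsilon|\cV|$ points. Let $\psi(a,b)$ be the average of $(-1)^{\beta_v}$ over the points carrying $(a,b)$. Then $\max_\xi|\wh\psi(\xi)|\le1-2\epsilon+o(1)$ and $\sum_\xi\wh\psi(\xi)^2\le1$. Uniformly in $\beta$,
\[
\E\big[(-1)^{\beta(W)}\bigm|\text{test}\big]\le\sum_\xi\wh\psi(\xi)^{22}+2^{22-m}+o(1)\le1-\epsilon .
\]
So the number of tests with $\beta(W)=1$ is binomial, with mean at least $\epsilon c_\eta\mu^2N/2\ge20N$. It is less than $N$ with probability at most $e^{-9N}$. There are at most $2^{2N}$ choices of $\beta$, so w.h.p.\ every such $\beta$ violates at least $N$ tests.

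Now take $\beta,h,S'$ as in the lemma, and extend $\beta$ arbitrarily to $\cV$. A test can be violated only if it or one of its neighbors lies outside $S'$. Let $\deg$ denote degree within the cell. W.h.p.\ $\sum_u(1+\deg u)^2=O(n)$, with a constant independent of $d_0$. By Cauchy--Schwarz, the number of violated tests is at most $\sum_{u\notin S'}(1+\deg u)=O(\sqrt\zeta\,n)$. This is less than $N$ for small $\zeta$. So $\beta$ is within $\epsilon|\cV|$ of an affine function of $(a_v,b_v)$.
\end{proof}

\section{Hardness under random insertions}\label{sec:hard}

Let $C$ be an integer with $C\ge\max\{2r,\mu/\omega\}$. Write $\rho=\rho(Cn)$, $\theta=1-2\rho\ge1/2$ and $\kappa=\mu^{-4}$.

\subsection{Separating the structure from the bits}\label{sec:pre}

We generate $\wt G$ from a graph that is independent of the hidden parts. The \emph{pre-graph} contains each point--check pair independently with probability $\mu/N$. Each of its edges receives the bit
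\[
y_{vc}=b_v+f_c(a_v)+e_{vc},
\]
where the $e_{vc}$ are independent with bias $\theta$. Let $y_c$ be the vector of these bits at the check $c$ in a given cell. In this section, neighborhoods and words refer to the pre-graph.

\begin{lemma}\label{lem:pre}
There is an efficient procedure that turns the types, the pre-graph and its bits into a graph whose joint law with the communities is that of $\wt G$. The same holds for $G$, with $\theta=1$. Apart from the types, the pre-graph and independent coins, each adjacency entry depends on at most one bit $y_{vc}$.
\end{lemma}
\begin{proof}
Pairs other than point--check pairs are sampled from the types. Let $p=q/n^2$ and $\alpha=(1-p)\nu$. By \eqref{eq:cell}, a point--check pair must be an edge with probability $p+\frac\alpha N(1+\chi)$.

Keep an edge of the pre-graph with probability $2\alpha/(\theta\mu)\le1$ if its bit is $0$, and discard it if its bit is $1$. This contributes probability $\frac{\alpha}{\theta N}(1+\theta\chi)$. What is missing is $p-\frac\alpha N(\theta^{-1}-1)$, which does not depend on $\chi$. It is nonnegative, because $\frac\alpha N(\theta^{-1}-1)\le\mu\rho/N\le C\rho/n\le p$. We supply it by adding each pair outside the pre-graph with that probability divided by $1-\mu/N$. For $G$, take $p=0$ and $\theta=1$.
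\end{proof}

\subsection{Few checks reveal nothing}

\begin{lemma}\label{lem:indep}
Fix distinct vertices $u_1,u_2$ and any $\theta\in[0,1]$. With probability $1-O(1/n)$, the types and the pre-graph are such that, conditionally on them, the following holds. Choose in each cell any set $J$ of checks, of which at most $\kappa N$ have a word. Then the hidden parts of the points among $u_1,u_2$ are jointly uniform, and independent of all the vectors $y_c$ with $c\in J$.
\end{lemma}
\begin{proof}
The cells are conditionally independent, so consider one of them. It suffices to show that
\[
b(X)+\sum_{c\in J}y_c(W_c)
\]
is unbiased for all nonempty $X\subseteq\{u_1,u_2\}\cap\cV$ and all $W_c\subseteq\partial c$. Averaging over $f_c$ shows that it is unbiased unless each $W_c$ is empty or a word. Averaging over $b$ shows that it is unbiased unless the symmetric difference of the $W_c$ is $X$. Words have even size, so the latter forces $X=\{u_1,u_2\}$. Dropping subfamilies with empty symmetric difference, we may assume that the nonempty $W_c$ are linearly independent in $\F^{\cV}$.

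Let $Z$ count the linearly independent families of at most $\kappa N$ words, at distinct checks, with symmetric difference $X=\{u_1,u_2\}$. We show that $\E Z=O(1/n)$. Condition on the sets $\cV\supseteq X$ and $\cC$, but not on the positions. We may assume $N/2\le|\cV|\le2N$ and $|\cC|\le2\gamma2^mN$, as this fails with exponentially small probability. Linearly independent even sets $W_1,\dots,W_j$ are words of $j$ given distinct checks with probability $\prod_l2^{-m}(\mu/N)^{|W_l|}$.

For uniform $\sigma\in\{\pm1\}^{\cV}$, let $\bar\sigma=\frac1N\sum_v\sigma_v$ and
\[
\Phi(\sigma)=\sum_{j\le\kappa N}\frac1{j!}\Big(|\cC|2^{-m}\big(\cosh(\mu\bar\sigma)-1\big)\Big)^j .
\]
All Fourier coefficients of $\cosh(\mu\bar\sigma)-1$ are nonnegative. The coefficient of a nonempty even set $W$ is at least $(\mu/N)^{|W|}$. Expanding the powers therefore gives $\E Z\le\wh\Phi(X)$. By symmetry and Parseval's identity, $\binom{|\cV|}2\wh\Phi(X)^2\le\E\Phi^2$. It remains to show that $\E\Phi^2=O(1)$.

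If $|\bar\sigma|\le1/\mu$, then
\[
\Phi^2\le\exp(4\gamma\mu^2N\bar\sigma^2)\le\exp\Big(\frac{(\sum_v\sigma_v)^2}{4|\cV|}\Big),
\]
and the right side has expectation at most $\sqrt2$. The event $|\bar\sigma|>1/\mu$ has probability at most $2e^{-N/(4\mu^2)}$, by Hoeffding's inequality. On it we use $|\bar\sigma|\le2$ to get
\[
\Phi\le\sum_{j\le\kappa N}\frac{(e^{2\mu}N)^j}{j!}\le(e^{2\mu+1}/\kappa)^{\kappa N}\le e^{3N/\mu^3}.
\]
So this event contributes $o(1)$.
\end{proof}

\subsection{The cascade}

Fix two \emph{marked} vertices $u_1,u_2$ and a cell. Call a check \emph{simple} if it has exactly one word, denoted $W_c$, and \emph{complex} if it has more. Start with the set $K$ consisting of the marked points of the cell and all neighbors of complex checks. While some simple check has $|W_c\setminus K|\in\{1,2\}$, take the first such check and add its word to $K$.

At the end, call a simple check \emph{free} if $|W_c\setminus K|\ge3$. Every other check has all its words inside $K$. Let $U_a$ be the set of points of $\cV\setminus K$ with position $a$.

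\begin{lemma}\label{lem:cascade}
W.h.p., at most $\kappa N$ checks have a word and are not free, and $|U_a|=\Omega(n)$ for all $a$.
\end{lemma}
\begin{proof}
Condition on types for which $|\cC|=(1+o(1))\gamma2^mN$ and each position has $(1+o(1))2^{-m}N$ points. The neighborhoods $\partial c$ are then independent and identically distributed. Their positions converge to the law in Fact \ref{fact:words}(3) with $\lambda=\mu$, and their sizes have bounded moments. By that fact and Chebyshev's inequality, w.h.p.\ the complex checks have total degree at most $(\gamma e^{-4\mu}+o(1))N$. So initially $|K|\le\ell$, where $\ell=\lfloor\kappa N\rfloor$.

Say that a set $K'$ \emph{nearly covers} a check if the check has a word with at most two points outside $K'$. Fix $K'$ of size $3\ell$. From such a word remove one point, outside $K'$ if possible. What remains has at most one point outside $K'$, and it determines the position of the removed point. So a given check is nearly covered with probability at most
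\[
\Big(1+\frac\mu N\Big)^{3\ell}\Big(1+|\cV|\frac\mu N\Big)\cdot2^{1-m}N\cdot\frac\mu N\le12\mu^22^{-m}.
\]
The expected number of nearly covered checks is thus at most $24\gamma\mu^2N$. The probability that some $K'$ of size $3\ell$ nearly covers $\ell$ checks is at most
\[
\Big(\frac{2eN}{3\ell}\Big)^{3\ell}\Big(\frac{24e\gamma\mu^2N}\ell\Big)^\ell=\big(O(\gamma\mu^2\kappa^{-4})\big)^\ell=\big(O(\mu^{-2})\big)^\ell=o(1),
\]
where the implicit constants are absolute.

If the cascade ran for $\ell$ steps, it would produce a set of size at most $3\ell$ that nearly covers $\ell$ checks. So it stops earlier, with $|K|\le3\ell$, and fewer than $\ell$ checks have a word inside $K$. Finally, an unmarked point with no neighbors in the cell never enters $K$. Each point has no neighbors with probability bounded away from zero, independently of the other points. This gives the bound on $|U_a|$.
\end{proof}

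The \emph{skeleton} records the types, the marked vertices, the sets $K$, and the pre-graph with one omission. For each free check $c$, the identities of the points of $W_c\setminus K$ are erased, and only their positions are kept.

\begin{lemma}\label{lem:skeleton}
Given the skeleton, the erased points are independent, and an erased point with position $a$ is uniform in the set $U_a$ of its cell.
\end{lemma}
\begin{proof}
By Fact \ref{fact:words}(2), the neighbors of a free check have distinct positions. So distinct ways of filling in the erased points from the sets $U_a$ give distinct pre-graphs. These have equally many edges, and hence equal probability. A filling does not change the positions seen by any check, so it preserves which checks are simple or complex, and the initial set $K$. It also preserves $|W_c\setminus K'|$ for every simple $c$ and every $K'\subseteq K$. The cascade therefore runs identically, and every filling has the given skeleton.
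\end{proof}

\subsection{The reduction}

Take a 3XOR instance on $Cn$ variables. Identify $rn$ of the variables with the pairs $(v,j)\in[n]\times[r]$, and reserve another $rn$ as \emph{links}. We lengthen equations by cancelling shared variables, a standard step (see \cite{BKW03}).

\begin{lemma}\label{lem:long}
Let $t\ge3$ and $c>0$ be constants, and let $U_1,\dots,U_t$ be disjoint sets of non-link variables, each of size at least $cn$. From $O(n)$ equations one can efficiently produce, w.h.p., $n$ independent equations $(v_1,\dots,v_t,y)$ with $(v_1,\dots,v_t)$ uniform in $U_1\times\dots\times U_t$. In the planted case, $y=\sum_ls_{v_l}+e$ with independent errors of bias $\theta^{t-2}$. In the null case, $y$ is uniform.
\end{lemma}
\begin{proof}
For $t=3$, keep the equations that fall in $U_1\times U_2\times U_3$. Otherwise split the links into sets $\Lambda_1,\dots,\Lambda_{t-3}$ of size $\Omega(n)$. From separate batches, collect $Bn$ equations in each of the $t-2$ products
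\[
U_1\times U_2\times\Lambda_1,\quad\Lambda_1\times U_3\times\Lambda_2,\quad\dots,\quad\Lambda_{t-3}\times U_{t-1}\times U_t,
\]
where $B$ is a large constant. Each product has constant density, so $O(n)$ equations suffice.

Pair equations of the first two lists that have the same link in $\Lambda_1$, using each at most once, and add each pair. If a link $z$ occurs $X_z$ and $Y_z$ times in the two lists, the number of pairs is $Bn-\frac12\sum_z|X_z-Y_z|$. We have $\E\sum_z|X_z-Y_z|\le\sqrt{2Bn|\Lambda_1|}\le\sqrt{2Br}\,n$. By the bounded differences inequality, w.h.p.\ there are at least $Bn/2$ pairs when $B\ge8r$. The pairing looks only at the cancelled link, so the sums are independent and uniform in $U_1\times U_2\times U_3\times\Lambda_2$. Continue in this way, truncating lists to equal length. Taking $B=2^t\cdot8r$ leaves at least $n$ equations, each a sum of $t-2$ original ones.
\end{proof}

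\begin{proof}[Proof of Theorem \ref{thm:hard}]
Let $\wh x$ be the output of a polynomial-time algorithm given $\wt G$ and $\tau$. For a point community $x=(s;b)$ and any community $x'$, define
\[
\xi_v=\one[\wh x_v=x']\,\one[\tau_v=s]\,\big(\one[x_v=x]-2^{-r}\big),\qquad Y_{x,x'}=\frac1n\sum_v\xi_v .
\]
For a permutation $\sigma$, the fraction of vertices that are points and have $\wh x_v=\sigma(x_v)$ is at most $2^{-r}+\sum_xY_{x,\sigma(x)}$. So w.h.p.\ the accuracy is at most $\eta/2+o(1)+\sum_{x,x'}|Y_{x,x'}|$, and it suffices to show that $\E Y_{x,x'}^2\to0$ for each pair. For uniformly random distinct marked vertices,
\[
\E Y_{x,x'}^2=\E[\xi_{u_1}\xi_{u_2}]+O(1/n).
\]

\head{The distinguisher.}
Sample the types, the marked vertices and a pre-graph, and keep only the skeleton. Give up if some $U_a$ is smaller than the bound of Lemma \ref{lem:cascade}, or if an application of Lemma \ref{lem:long} below fails. In each cell $(i,j)$, draw uniform bits $b_v$ for $v\in K$, and generate the vectors $y_c$ as follows.
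\begin{enumerate}
\item If $c$ has no word, draw $y_c$ uniformly.
\item If $c$ is complex, then $\partial c\subseteq K$. Draw $f_c$ and the errors, and compute $y_c$.
\item If $c$ is simple and not free, then $W_c\subseteq K$. Set $y_c(W_c)$ to be $b(W_c)$ plus an error of bias $\theta^{|W_c|}$, and draw $y_c$ uniformly subject to this.
\item If $c$ is free, with erased positions $a_1,\dots,a_t$, take a fresh equation $(v_1,\dots,v_t,y)$ from Lemma \ref{lem:long} for the sets $U_{a_l}\times\{j\}$. Fill in the erased points with $v_1,\dots,v_t$. Set $y_c(W_c)$ to be $y+b(W_c\cap K)$ plus an error of bias $\theta^{|W_c|-t+2}$, and draw $y_c$ uniformly subject to this.
\end{enumerate}
There are only constantly many choices of a cell and of $(a_1,\dots,a_t)$, so $O(n)$ equations are used in total. Build a graph by Lemma \ref{lem:pre} and run the algorithm on it. A marked point lies in $K$ in every cell of its row, so the distinguisher knows its community and can compute $\xi_{u_1}\xi_{u_2}$. It accepts with probability $(1+\xi_{u_1}\xi_{u_2})/2$.

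The distinguisher gives up with probability $o(1)$. By Lemma \ref{lem:skeleton}, in both cases the completed pre-graph has the right law, up to total variation $o(1)$.

\head{Planted case.}
In cell $(i,j)$, define $b_v=s_{(v,j)}$ for $v\notin K$. Then all bits of points are uniform, and independent of the types and the pre-graph. By Fact \ref{fact:words}(1), the four rules give each $y_c$ its correct conditional law given these bits, independently over checks and cells. So the acceptance probability is $\frac12+\frac12\E Y_{x,x'}^2+o(1)$.

\head{Null case.}
Condition on the types, the marked vertices and the pre-graph. The vectors $y_c$ of the free checks are now uniform and independent of everything else. The other vectors $y_c$ and the bits of the marked points have the same joint law as in Section \ref{sec:pre}. Apply Lemma \ref{lem:indep} with $J$ the set of checks that are not free, which Lemma \ref{lem:cascade} permits. W.h.p., the hidden parts of the marked points are then uniform and independent of the algorithm's input. So $\E[\xi_{u_1}\xi_{u_2}]=o(1)$, and the acceptance probability is $\frac12+o(1)$.

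\medskip
By $\XOR(\rho)$, the two acceptance probabilities differ by $o(1)$. Hence $\E Y_{x,x'}^2\to0$.
\end{proof}

\section{Belief propagation and low-degree polynomials}\label{sec:bp}

\begin{proof}[Proof of Theorem \ref{thm:bp}(1)]
For fixed $\ell$, the labeled neighborhood of $v$ converges in total variation to the first $\ell$ levels of a multitype branching process (see \cite{BLM15}). In this process, a vertex of community $x$ has $\Poi(dM(x,y)\pi_y)$ children of community $y$. The total rate of children of each type does not depend on the hidden part of $x$. So given the tree, the types and the revealed communities, the hidden parts are uniform among the solutions of the equations $b_u=f_c(a_u)$ on point--check edges that agree with what is revealed. This linear system splits over the cells, and each hidden bit is either determined or uniform.

Fix a cell. A point has $\Poi(\gamma2^m\nu)$ child checks in it, and each of these has $\Poi(\nu)$ child points with independent uniform positions. Let $p_l$ be the probability that the bit of a point is determined by the first $2l$ levels below it. By translation symmetry, $p_l$ does not depend on the position.

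A child check determines the bit of its parent only if the check is revealed, or if the parent's position is the sum of the positions of an odd number of the check's determined children. The expected number of such odd subsets is $2^{-m}\sinh(\nu p_l)$. Hence $p_0=\varepsilon$ and
\[
p_{l+1}\le C_1\varepsilon+\gamma\nu\sinh(\nu p_l),\qquad\text{where }C_1=1+\gamma\mu2^m .
\]
We have $\gamma\nu^2\le1/4$, and $\sinh z\le2z$ on $[0,1]$. So if $2C_1\varepsilon\le1/\mu$, induction gives $p_l\le2C_1\varepsilon$ for all $l$. If the root is a point and none of its $r$ bits is determined, then any guess is right with probability at most $2^{-r}$. The success probability is therefore at most $\eta/4+2^{-r}+2rC_1\varepsilon+o(1)$, which is less than $\eta$ for small $\varepsilon_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bp}(2)]
Take $c=\kappa\omega$, and generate $G$ by Lemma \ref{lem:pre} with $\theta=1$. Let $\mathcal E$ be the event of Lemma \ref{lem:indep}. Given the types, the pre-graph and the coins, each monomial of $p$ depends on at most $\kappa N$ bits $y_{vc}$. On $\mathcal E$ it is therefore independent of $\xi$, which has conditional mean zero. Thus $\E[\xi\,p(G)\one_{\mathcal E}]=0$. By Cauchy--Schwarz,
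\[
|\E[\xi\,p(G)]|\le\Pr[\mathcal E^c]^{1/2}\,\E[p(G)^2]^{1/2}=O(n^{-1/2})\,\E[p(G)^2]^{1/2}.\qedhere
\]
\end{proof}

\end{document}
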